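\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\allowdisplaybreaks

\begin{document}
\title{Parameter-free concentration of empirical conditional value-at-risk:\\ The log-concave case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Value-at-Risk of a loss lies, with high probability, between its empirical values at two nearby levels, and this guarantee involves no parameter of the distribution. We ask whether Conditional Value-at-Risk (CVaR) has the same property. It does not for sub-Gaussian losses, but it does for log-concave ones. For these we determine the best possible finite-sample bounds on both deviations of the empirical CVaR: underestimation is most likely for an asymmetric Laplace distribution, and overestimation for a truncated exponential distribution. When only the tail is log-concave, we give the worst-case probability of underestimation in closed form, and the optimal exponents on both sides. The method also extends Gr\"unbaum's inequality to sample means.
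\end{abstract}

\section{Introduction}
\label{sec:intro}

A bank that sets its capital, or an engineer who sizes a flood barrier, cares more about the worst few percent of outcomes than about the typical one. Value-at-Risk (VaR) at level $\alpha$ marks the point where the worst $1-\alpha$ fraction of losses begins, and Conditional Value-at-Risk (CVaR) is the average of those losses \cite{RU}. Both usually have to be estimated from data, and an error bound for the estimate can be used only if the quantities in it are known.

For VaR such a bound exists. In the form given by Kolla, Prashanth, Bhat and Jagannathan \cite[Proposition 1]{KPBJ}, the VaR at level $\alpha$ lies between the empirical VaRs at levels $\alpha-\Delta$ and $\alpha+\Delta$ with probability at least $1-2\exp(-n\Delta^2/2)$, where $n$ is the sample size. Concentration bounds for CVaR need more information. They involve the range of the loss \cite{Brown,WG,TL}, sub-Gaussian, sub-exponential or moment parameters \cite{KPBJ,PJK,PB,AKJ}, or a variance and a bound on the density \cite{BE}. A qualitative assumption on shape can replace such numbers. Barlow and Proschan \cite{BP} obtained conservative limits for means and quantiles under monotone failure rates. D\"umbgen, Kolesnyk and Wilke \cite{DKW} bounded moments by optimizing over a shape-constrained confidence band. Their construction applies to CVaR too, but it is conservative, since the band has to cover the whole distribution function.

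In this paper, we ask whether shifting the level gives a confidence interval for CVaR, and with exactly what coverage. We answer this for log-concave distributions. These are sub-exponential, and include the Gaussian, exponential, Laplace, logistic and Gumbel laws, as well as the gamma and Weibull laws with shape at least one. Our main result (Proposition~\ref{prop:main}) identifies the largest and smallest values of the distribution function of the standardized estimation error, at every point and for every $n\ge3$, when the estimator averages the $k\ge2$ largest samples. We then derive explicit bounds that assume nothing about the losses below the VaR. In particular, for $\alpha\ge3/4$ the VaR bound quoted above holds for CVaR with the same constants.

Exact bounds are known for a \emph{single} log-concave observation, from Gr\"unbaum's inequality \cite{Gr} to the recent results in \cite{Pin,GZ}. Asymmetric Laplace laws also occur as extremizers of moment ratios \cite{Eitan}. The standard tool for such problems is localization \cite{FG}, which maximizes a convex functional of the distribution. It does not apply directly here, because an error probability is a non-convex functional of degree $n$. We instead interpolate between quantile functions. The derivative of the error probability is governed by the conditional law of one tail sample given the estimate, and we show that this law has a log-concave likelihood ratio. We then count sign changes in the manner of Karlin and Novikoff \cite{KN}.

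Section~\ref{sec:background} sets up the notation and assumptions. The bounds are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} lists some open questions.

\section{Background}
\label{sec:background}

Let $X$ be a random variable (r.v.) with distribution function $F$ and quantile function $q(u)=\inf\{y:F(y)\ge u\}$. Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. The VaR, the CVaR and the mean excess are
\[
v_\alpha=q(\alpha),\qquad c_\alpha=\frac1\beta\int_\alpha^1q(u)\,du,\qquad m_\alpha=c_\alpha-v_\alpha .
\]
We work under one of the following assumptions, of which the first implies the second.

\medskip
\noindent\textbf{(A1)} The r.v. $X$ has a log-concave density.

\smallskip
\noindent\textbf{(A2)} $\prob{X>v_\alpha}=\beta$, and the law of $X$ given $X>v_\alpha$ has a log-concave density.
\medskip

If $X$ has density $f$, we call $I=f\circ q=1/q'$ its \emph{profile}. The profiles of log-concave laws are exactly the positive concave functions on $(0,1)$ \cite[Proposition A.1]{Bobkov}. The profile determines such a law up to translation, and multiplying it by a constant rescales the law.

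Given i.i.d. samples $X_1,\dots,X_n$ of $X$, the empirical CVaR is
\begin{equation}
\hat c_{n,\alpha}=\min_{y\in\R}\Big\{y+\frac1{n(1-\alpha)}\sum_{i=1}^n(X_i-y)^+\Big\}.
\label{eq:est}
\end{equation}
The minimum is attained at the empirical VaR \cite{RU}, so this is the estimator of \cite{KPBJ}. It is nondecreasing in $\alpha\in[0,1)$. With the samples ordered as $X_{(1)}\ge\dots\ge X_{(n)}$, we write
\[
T_k=\hat c_{n,1-k/n}=\frac1k\sum_{i=1}^kX_{(i)},\qquad k=1,\dots,n.
\]
Throughout, $E$ and $E'$ are independent standard exponential r.v.s, $\Gamma_j$ is a sum of $j$ such r.v.s (with $\Gamma_0=0$), and $\Phi$ is the standard normal distribution function.

\section{Concentration bounds}
\label{sec:results}

We first observe that a light tail is not enough for a shift of level to work.

\begin{proposition}[\textbf{\textit{No bound in the sub-Gaussian case}}]
\label{prop:negative}
For every $n$, $\sigma>0$ and $\delta\in(0,1)$, there is a $\sigma$-sub-Gaussian r.v. with a smooth positive density such that, with probability at least $1-\delta$, we have $\hat c_{n,\alpha'}<c_\alpha$ for all $\alpha'\in[0,1)$.
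\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-negative}.
\end{proof}

Under log-concavity, the simplest case is level zero, where the CVaR is the mean.

\begin{proposition}[\textbf{\textit{Exact bounds for the mean}}]
\label{prop:mean}
Let $1\le k\le n$. Among r.v.s satisfying (A1), the probability $\prob{T_k\le\expect{X}}$ is largest for $X=E$ and smallest for $X=-E$. In particular,
\[
\prob{\Gamma_n\ge n}\le\prob{\frac1n\sum_{i=1}^nX_i\le\expect{X}}\le\prob{\Gamma_n\le n}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-mean}.
\end{proof}

For $n=1$ these are Gr\"unbaum's bounds $1/e$ and $1-1/e$. At a positive level the extremal laws lie on two curves, each of which joins $E$ to $-E$.

\begin{definition}
For $p\in[0,1]$, the \emph{asymmetric Laplace} r.v. is $L_p=(1-p)E-pE'$. Its profile is $\min\{u/p,(1-u)/(1-p)\}$.
\end{definition}

\begin{definition}
For $p\in[0,1]$, the \emph{truncated exponential} r.v. $W_p$ has profile $(1-p)(1-u)+pu$. For $0<p<1$, its density is log-affine on a bounded interval.
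\end{definition}

For given $n$, $k$ and $\alpha$, denote the distribution function of the standardized error by
\[
H_X(\epsilon)=\prob{T_k-c_\alpha\le\epsilon\, m_\alpha}.
\]
It does not depend on the location or scale of $X$. The following is our main result.

\begin{proposition}[\textbf{\textit{Exact CVaR concentration bounds: log-concave case}}]
\label{prop:main}
Let $n\ge3$, $2\le k\le n$, $\alpha\in(0,1)$ and $\epsilon\in\R$. If (A1) holds, then
\[
\min_{p\in[0,1]}H_{W_p}(\epsilon)\;\le\;H_X(\epsilon)\;\le\;\max_{p\in[0,1]}H_{L_p}(\epsilon).
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-main}.
\end{proof}

Both bounds are attained, since $W_p$ and $L_p$ satisfy (A1). Taking $k=n\beta$ gives the best possible bounds on the upper and lower deviations of $\hat c_{n,\alpha}$, in units of $m_\alpha$. Taking $\epsilon=0$ and varying $k$ gives the exact worst-case failure probability of each endpoint of a level-shifted interval. In each case, a search over all log-concave laws is reduced to a search over one number.

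For underestimation there is a closed formula, which needs only the weaker assumption.

\begin{proposition}[\textbf{\textit{Exact underestimation bound: log-concave tail}}]
\label{prop:tail}
For $1\le k\le n$ and $\alpha\in(0,1)$,
\begin{equation}
\sup_{X\text{ satisfying (A2)}}\prob{T_k<c_\alpha}
=\prob{\Bin\Big(n,\;\beta e^{-(1-\Gamma_{k-1}/k)^+}\Big)<k},
\label{eq:tail}
\end{equation}
where the binomial r.v. is drawn conditionally on $\Gamma_{k-1}$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-tail}.
\end{proof}

For a continuous distribution, the classical formula for VaR is $\prob{X_{(k)}<v_\alpha}=\prob{\Bin(n,\beta)<k}$. Passing to CVaR therefore multiplies $\beta$ by a random factor between $1/e$ and $1$. We next give exponential bounds on both sides.

\begin{proposition}[\textbf{\textit{Optimal exponents: log-concave tail}}]
\label{prop:exp}
Assume (A2). If $\gamma\in(0,\beta]$ and $n\gamma$ is an integer, then
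\begin{equation}
\prob{\hat c_{n,1-\gamma}<c_\alpha}\le\inf_{t\ge0}\Big[e^{t\gamma}\big(1-\beta te^{-t}\big)\Big]^n
\le\exp\Big(-\frac{n(\beta-\gamma)^2}{4\beta}\Big).
\label{eq:lower}
\end{equation}
For every $\gamma\in[\beta,1]$,
\begin{equation}
\prob{\hat c_{n,1-\gamma}>c_\alpha}\le\inf_{0\le t<1}\Big[e^{-t\gamma}\Big(1+\frac{\beta t}{1-t}\Big)\Big]^n
\le\exp\Big(-n\big(\sqrt\gamma-\sqrt\beta\big)^2\Big).
\label{eq:upper}
\end{equation}
For fixed $\gamma\ne\beta$, the first inequality in each line is attained, up to a factor $e^{o(n)}$, by a distribution satisfying (A2).
\end{proposition}

\begin{corollary}
\label{cor:same}
Assume (A2), and let $\alpha\ge3/4$ and $0<\Delta<1-\alpha$. Then
\[
\prob{c_\alpha\in[\hat c_{n,\alpha-\Delta},\,\hat c_{n,\alpha+\Delta}]}\ge1-2\exp(-n\Delta^2/2).
\]
\end{corollary}
\begin{proof}
See Section~\ref{sec:pf-exp} for both results.
\end{proof}

With $\Delta=1/(2n^s)$, the corollary is \cite[Proposition 1]{KPBJ} with CVaR in place of VaR. When $\alpha$ is close to $1$, Proposition~\ref{prop:exp} is much stronger. Let $\ell=\ln(2/\delta)$ and
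\[
k^+=\big\lfloor n\beta-2\sqrt{n\beta\ell}\big\rfloor,\qquad
k^-=\big\lceil n\beta+2\sqrt{n\beta\ell}+\ell\big\rceil .
\]
If both lie in $\{1,\dots,n\}$, then $[T_{k^-},T_{k^+}]$ contains $c_\alpha$ with probability at least $1-\delta$. For example, with $10{,}000$ samples, the averages of the largest $590$ and the largest $414$ enclose $c_{0.95}$ with probability at least $0.95$.

Our last result gives the shift that is needed in large samples.

\begin{proposition}[\textbf{\textit{Optimal shift: log-concave case}}]
\label{prop:shift}
Fix $\alpha\in(0,1)$ and $z>0$, and let $k^\pm=n\beta\mp z\sqrt{n(1-\alpha^2)}+o(\sqrt n)$ be integers. With suprema taken over all r.v.s satisfying (A1),
\[
\lim_{n\to\infty}\sup_X\prob{T_{k^+}<c_\alpha}=\lim_{n\to\infty}\sup_X\prob{T_{k^-}>c_\alpha}=1-\Phi(z).
\]
Moreover, for each such $X$, $\sqrt n\,(T_{k^+}-T_{k^-})\to2z\,m_\alpha\sqrt{1-\alpha^2}/\beta$ in probability.
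\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-shift}.
\end{proof}

The level must thus be shifted by $z\sqrt{(1-\alpha^2)/n}$ for CVaR, against $z\sqrt{\alpha(1-\alpha)/n}$ for VaR. For comparison, the usual central limit interval has width $2z\tau/(\beta\sqrt n)$, where $\tau^2=\mathrm{Var}\,(X-v_\alpha)^+$. By \eqref{eq:tau} below, the limiting ratio of the two widths is at most $\sqrt{1+1/\alpha}$. It equals $1$ for exponential losses, and is about $1.06$ for Gaussian losses at $\alpha=0.95$.

\section{Proofs}
\label{sec:proofs}

We drop the subscript $\alpha$ from $v_\alpha$, $c_\alpha$ and $m_\alpha$. We realize the samples as $X_i=q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, with order statistics $U_{(1)}\ge\dots\ge U_{(n)}$.

\subsection{Proof of Proposition~\ref{prop:negative}}
\label{sec:pf-negative}
\begin{proof}
We use the argument of Bahadur and Savage \cite{BS}. Let $X=\sigma(B+\eta Z)$, where $B$ is Bernoulli with mean $p=\delta/(2n)$, $Z$ is an independent standard normal r.v., and $0<\eta\le1/2$. By Hoeffding's lemma, $X$ is $\sigma$-sub-Gaussian. Also $c\ge\expect X=\sigma p$, while every empirical CVaR is at most $X_{(1)}$. As $\eta\to0$, we have $\prob{X_{(1)}<\sigma p}\to(1-p)^n\ge1-\delta/2$.
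\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}
\label{sec:pf-mean}

We begin with a variation formula that also serves for Proposition~\ref{prop:main}. Let $2\le k\le n$, and consider the signed measure of total mass one on $(0,1)$ given by
\[
w(du)=\frac{1+\epsilon}{\beta}\,\mathbb I\{u>\alpha\}\,du-\epsilon\,\delta_\alpha(du).
\]
We also allow $\alpha=\epsilon=0$, in which case $w$ is Lebesgue measure. For a log-concave law with quantile function $q$, put
\[
x=\int q\,dw,\qquad h(q)=\prob{T_k\le x}.
\]
Thus $h(q)=H_X(\epsilon)$ when $\alpha>0$, and $h(q)=\prob{T_k\le\expect X}$ when $\alpha=\epsilon=0$.

Let the density $f$ be positive on the open interval $(a,b)$ and zero elsewhere. Define
\begin{equation}
R(t,y)=k\binom nk\int_{\R^{k-2}}F\Big(\min_{i\le k}y_i\Big)^{n-k}\prod_{i=2}^kf(y_i)\;dy_3\cdots dy_k,
\label{eq:R}
\end{equation}
where $y_1=y$ and $y_2=kt-y_1-y_3-\dots-y_k$. There is no integration when $k=2$, and $0^0=1$. Let $r(y)=R(x,y)$ and $\rho=\int rf$, and define a signed measure $\nu$ on $(a,b)$ by
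\begin{equation}
\int\phi\,d\nu=\rho\int\phi(q(u))\,w(du)-\int\phi(y)\,r(y)f(y)\,dy .
\label{eq:nu}
\end{equation}
As the next proof shows, $\rho$ is the density of $T_k$ at $x$. When $\rho>0$, the function $rf/\rho$ is the density of a randomly chosen one of the $k$ largest samples, given $T_k=x$.

\begin{lemma}
\label{lem:variation}
\begin{enumerate}
\item[(i)] The function $r$ is bounded and log-concave. It is continuous if $k\ge3$.
\item[(ii)] The measure $\nu$ integrates every affine function to zero.
\item[(iii)] Let $q_0,q_1$ be quantile functions of log-concave laws. Then so is $q_s=(1-s)q_0+sq_1$ for $s\in[0,1]$. Writing $F_s$ and $\nu_s$ for the corresponding objects, we have on $[0,1]$
\[
\frac{d}{ds}h(q_s)=\int(q_1-q_0)\circ F_s\;d\nu_s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Pr\'ekopa's theorem \cite{Prekopa} states that integrating out some of the variables of a log-concave function leaves a log-concave function. In particular, $F$ is log-concave. Since $F$ is nondecreasing and the minimum is concave, the integrand in \eqref{eq:R} is log-concave in $(y,y_3,\dots,y_k)$. Hence $r$ is log-concave. Clearly $R\le k\binom nk\sup f$. For $k\ge3$, continuity follows by dominated convergence, because $f$ has at most two discontinuities. This proves (i).

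The profile of $q_s$ is $I_s=((1-s)/I_0+s/I_1)^{-1}$. It is concave, because a weighted harmonic mean is concave and nondecreasing in its arguments. So $q_s$ belongs to a log-concave law. Write $T^s=\frac1k\sum_{i\le k}q_s(U_{(i)})$, and for $\xi\in L^1(0,1)$ let
\[
K_\xi(s,t)=\int_0^1\xi(u)R_s(t,q_s(u))\,du .
\]
Sum over the $\binom nk$ possible sets of indices of the $k$ largest samples, and change variables from $y_2$ to $t$. This gives, for bounded measurable $\psi$,
\begin{equation}
\expect{\psi(T^s)\,\frac1k\sum_{i\le k}\xi(U_{(i)})}=\int\psi(t)K_\xi(s,t)\,dt .
\label{eq:flux}
\end{equation}

We check that $K_\xi$ is jointly continuous. We have
\[
K_\xi(s,t)=k\binom nk\expect{\xi(U_1)\,F_s\Big(\min_{i\le k}y_i\Big)^{n-k}f_s(y_2)},
\]
where $y_i=q_s(U_i)$ for $i\neq2$ and $y_2=kt-\sum_{i\ne2}y_i$. The function $F_s(y)$ is jointly continuous, and $f_s\le\max\{\sup I_0,\sup I_1\}$. At points $(s,y)$ with $y$ inside the support, $f_s(y)=I_s(F_s(y))$ is jointly continuous. The same is true when $y$ is outside the closed support. Otherwise, by unimodality, laws with $s'\to s$ would keep a fixed positive mass outside the support of $f_s$, contrary to the continuity of $F_s$. Since $y_2$ is almost surely not an endpoint of the support, dominated convergence applies.

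Taking $\xi=1$ in \eqref{eq:flux} shows that $K_1(s,\cdot)$ is the density of $T^s$. Taking $\xi=q_s$ shows that $K_{q_s}(s,t)=tK_1(s,t)$ for almost every $t$, and hence for every $t$. At $t=x$ this reads $\int y\,r(y)f(y)\,dy=\rho x$. Together with $\int dw=1$, this proves (ii).

Now let $\xi=q_1-q_0$, let $\psi$ be continuous with compact support, and put $\Psi(y)=\int_y^\infty\psi$. Then $\int\psi(t)\prob{T^s\le t}dt=\expect{\Psi(T^s)}$. By \eqref{eq:flux}, the derivative of this quantity in $s$ is $-\int\psi(t)K_\xi(s,t)\,dt$. By continuity in $t$,
\[
\prob{T^s\le t}=\prob{T^0\le t}-\int_0^sK_\xi(s',t)\,ds'\qquad\text{for all }s,t .
\]
So $\prob{T^s\le t}$ has continuous partial derivatives $-K_\xi$ in $s$ and $K_1$ in $t$. With $x_s=\int q_s\,dw$, the chain rule gives
\[
\frac d{ds}h(q_s)=K_1(s,x_s)\int\xi\,dw-K_\xi(s,x_s),
\]
which is (iii).
\end{proof}

The next lemma is the cut criterion of \cite{KN}.

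\begin{lemma}
\label{lem:cut}
Let $\nu$ be a finite signed measure on an open interval that integrates affine functions to zero. Suppose that $\nu\le0$ on a subinterval $J$, possibly a single point, and $\nu\ge0$ off $J$. Then $\int\phi\,d\nu\ge0$ for every $|\nu|$-integrable convex $\phi$.
\end{lemma}
\begin{proof}
If $J$ is empty or reaches an end of the interval, then $(y-y_1)\nu(dy)$ has constant sign and zero mass for some $y_1$, which forces $\nu=0$. Otherwise, subtract from $\phi$ its chord over $J$, or a supporting line if $J$ is a point. The difference is nonpositive on $J$ and nonnegative off $J$.
\end{proof}

Write $q_0\preceq q_1$ if $I_0/I_1$ is nondecreasing, that is, if $q_1\circ F_0$ is convex. This is van Zwet's convex transform order \cite{vZ}. For a positive concave $I$,
\begin{equation}
I(u)/u\ \text{ is nonincreasing},\qquad I(u)/(1-u)\ \text{ is nondecreasing}.
\label{eq:mono}
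\end{equation}
Hence every log-concave law lies between $-E$ and $E$ in this order. Moreover,
\begin{equation}
q_0\preceq q_1\quad\Longrightarrow\quad(q_1-q_0)\circ F_s\ \text{ is convex for every }s\in[0,1].
\label{eq:convex}
\end{equation}
Indeed, its derivative is $(\theta-1)/(1-s+s\theta)$ with $\theta=(I_0/I_1)\circ F_s$, and this expression increases with $\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
It suffices to show that $\prob{T_k\le\expect X}$ is nondecreasing in the order $\preceq$. For $k=1$ it equals $F(\expect X)^n$, and the claim follows from Jensen's inequality. For $k\ge2$, take $\alpha=\epsilon=0$. Then $\nu_s$ has density $(\rho_s-r_s)f_s$, and $\{r_s>\rho_s\}$ is an interval because $r_s$ is log-concave. Lemmas~\ref{lem:variation} and~\ref{lem:cut} and \eqref{eq:convex} give $\frac d{ds}h(q_s)\ge0$ whenever $q_0\preceq q_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
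\label{sec:pf-main}
\begin{proof}
Suppose first that $\epsilon\le-1$. By \eqref{eq:nu}, $\nu_s$ is nonpositive apart from an atom at $q_s(\alpha)$. Lemma~\ref{lem:cut} applied to $-\nu_s$, together with Lemma~\ref{lem:variation} and \eqref{eq:convex}, shows that $h$ is nonincreasing in the order $\preceq$. Thus $H_{W_0}(\epsilon)\le H_X(\epsilon)\le H_{L_1}(\epsilon)$.

From now on $\epsilon>-1$, so that $x=v+(1+\epsilon)m>v$.

\paragraph{Step 1: Extremal laws exist.}
Normalize location and scale by $q(1/2)=0$ and $I(1/2)=1$. Concavity gives
\begin{equation}
2\min\{u,1-u\}\le I(u)\le2,\qquad|q(u)|\le-\tfrac12\ln\big(2\min\{u,1-u\}\big).
\label{eq:compact}
\end{equation}
The normalized profiles are therefore compact under locally uniform convergence. Along a convergent sequence, $T_k$ converges almost surely, and $x$ converges by dominated convergence. The limiting $T_k$ has a density, so $h$ is continuous and attains its maximum and minimum.

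Let $q$ be a maximizer or a minimizer. We shall find an asymmetric Laplace law in the first case, and a truncated exponential law in the second, with the same value of $h$.

Suppose that $x\ge b$. Then $h(q)=1$, so $q$ is not a minimizer, because $H_E(\epsilon)<1$. Let $v'$ and $m'$ be the VaR and mean excess of $-E$. The r.v. $X$ is an increasing convex function of $-E$, and this function lies below its chord over $(v',0)$. Hence $m/(b-v)\le m'/(-v')$. As $(1+\epsilon)m\ge b-v$, we get $v'+(1+\epsilon)m'\ge0$, and so $H_{L_1}(\epsilon)=1$. We may therefore assume that $v<x<b$.

\paragraph{Step 2: The signs of $\nu$.}
Let
\[
y_0=kx-(k-1)b\in[-\infty,x),\qquad a'=\max\{a,\min\{v,y_0\}\}.
\]
For $y\in(a,x]$, formula \eqref{eq:R} shows that $r(y)=0$ if $y<y_0$ and $r(y)>0$ if $y>y_0$. In particular, $\rho>0$. Put $\kappa=\rho(1+\epsilon)/\beta>0$. Then $\nu$ vanishes on $(a,a')$, has strictly negative density on $(a',v)$, has mass $-\epsilon\rho$ at $v$, and has density $(\kappa-r)f$ on $(v,b)$. Since $\{r>\kappa\}$ is an interval, $(a,b)$ splits into four consecutive intervals, some possibly empty, on which
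\begin{equation}
\nu\le0,\qquad\nu\ge0,\qquad\nu\le0,\qquad\nu\ge0,
\label{eq:pattern}
\end{equation}
in that order. The point $v$ is assigned to the first or the second interval according to the sign of its mass.

We claim that $\nu$ does not vanish on any open subinterval of $(a',b)$. Otherwise $r=\kappa$ on an interval, and log-concavity gives $r\le\kappa$ everywhere. The measure $(y-v)\nu(dy)$ is then nonnegative, and it has zero mass by Lemma~\ref{lem:variation}(ii). So $r=0$ almost everywhere on $(a,v)$ and $r=\kappa$ on $(v,b)$. For $k\ge3$ this contradicts the continuity of $r$. For $k=2$ and $y$ near $x\in(v,b)$,
\[
\ln r(y)=\text{const}+(n-2)\ln F(x-|y-x|)+\ln f(2x-y).
\]
Both functions on the right are concave, and the first has a corner at $x$ because $n\ge3$. So $r$ is not constant near $x$, and the claim follows.

\paragraph{Step 3: A function with one sign change.}
Let $M(z)=\nu((a,z])$. By Lemma~\ref{lem:variation}(ii), we can define
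\[
G(t)=\int(y-t)^+\,\nu(dy)=\int(t-y)^+\,\nu(dy)=\int_a^tM(z)\,dz .
\]
This function vanishes on $(a,a']$ and tends to zero at both ends of $(a',b)$. By Step 2, it is not constant on any subinterval of $(a',b)$.

Suppose that $G(t_1)\ge0\ge G(t_2)$ for some $a'<t_1<t_2<b$. Then there are $z_1<t_1<z_2<t_2<z_3$ with $M(z_1)>0$, $M(z_2)<0$ and $M(z_3)>0$. The $\nu$-masses of $(a,z_1]$, $(z_1,z_2]$, $(z_2,z_3]$ and $(z_3,b)$ then have the strict signs $+,-,+,-$, which is incompatible with \eqref{eq:pattern}. Consequently, there is a $t^*\in[a',b]$ such that
\begin{equation}
G<0\ \text{ on }(a',t^*),\qquad G>0\ \text{ on }(t^*,b).
\label{eq:G}
\end{equation}

\paragraph{Step 4: The first-order condition.}
Let $p=F(t^*)\in[0,1]$. We choose a log-concave law with quantile function $\tilde q$ and profile $\tilde I$ as follows.
\begin{itemize}
\item If $q$ is a maximizer, take $L_p$. By \eqref{eq:mono}, $I/\tilde I$ is nonincreasing on $(0,p)$ and nondecreasing on $(p,1)$.
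\item If $q$ is a minimizer and $0<p<1$, let $\tilde I$ be a supporting line of $I$ at $p$. Take $\tilde I(u)=u$ if $p=0$, and $\tilde I(u)=1-u$ if $p=1$. In each case $\tilde I$ is positive and affine on $(0,1)$, so the law is truncated exponential up to scale. The ratio $I/\tilde I$ is nondecreasing on $(0,p)$ and nonincreasing on $(p,1)$. For $p\in\{0,1\}$ this is \eqref{eq:mono}. For other $p$ it holds because the sets $\{I\ge\lambda\tilde I\}$, $\lambda\le1$, are intervals containing $p$.
\end{itemize}
Let $\phi=\tilde q\circ F$, which has the continuous derivative $\phi'=(I/\tilde I)\circ F$. Take $t_0=t^*$ if $t^*\in(a,b)$, and any $t_0\in(a,b)$ otherwise. Then
\[
\phi(y)=\phi(t_0)+\phi'(t_0)(y-t_0)+\int_a^{t_0}(t-y)^+\,d\phi'(t)+\int_{t_0}^b(y-t)^+\,d\phi'(t).
\]
In each integral $d\phi'$ has constant sign, and for each $y$ at most one of the two integrals is nonzero. Also, $\phi$ is $|\nu|$-integrable, because $r$ is bounded and $\tilde q$ is integrable. So Fubini's theorem applies, and Lemma~\ref{lem:variation} gives
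\begin{equation}
\frac d{ds}h\big((1-s)q+s\tilde q\big)\Big|_{s=0}=\int\phi\,d\nu=\int_{a'}^bG\,d\phi'.
\label{eq:foc}
\end{equation}
By \eqref{eq:G} and the choice of $\tilde I$, the measure $G\,d\phi'$ is nonnegative for a maximizer and nonpositive for a minimizer. Extremality gives the opposite inequality for the derivative in \eqref{eq:foc}, so this measure is zero. The signs in \eqref{eq:G} are strict and $\phi'$ is continuous. Hence $\phi'$ is constant on $(a',b)$.

\paragraph{Step 5: Identification.}
After a change of location and scale of $\tilde q$, we have $\tilde q=q$ on $(F(a'),1)$. If $a'=a$, the two laws coincide and we are done. Otherwise $a'\le\min\{v,y_0\}$, and the two laws have the same $v$, $c$, $x$ and $b<\infty$. Generate both samples from the same uniform r.v.s. If $U_{(k)}>F(a')$, the two values of $T_k$ agree. If $U_{(k)}\le F(a')$, both are at most $((k-1)b+a')/k\le x$. So $h(\tilde q)=h(q)$.
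\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}
\label{sec:pf-tail}
\begin{proof}
Let $N\sim\Bin(n,\beta)$ be the number of samples above $v$. Given $N$, these samples are i.i.d., log-concave and have mean $c$. For $j\ge k$, let $\pi_j$ be the probability that the average of the $k$ largest of $j$ standard exponential r.v.s is less than $1$. Put $\pi_j=1$ for $j<k$. Proposition~\ref{prop:mean}, applied conditionally on $N$, gives
\begin{equation}
\prob{T_k<c}\le\expect{\pi_N}.
\label{eq:pi}
\end{equation}
By lack of memory, the average defining $\pi_j$ equals $E_{(k)}+\Gamma_{k-1}/k$, where $E_{(k)}$ is the $k$th largest of the exponential r.v.s and the two terms are independent. Hence
\[
\pi_j=\prob{\Bin\big(j,e^{-(1-\Gamma_{k-1}/k)^+}\big)<k},
\]
and this formula is also correct for $j<k$. By binomial thinning, $\expect{\pi_N}$ is the right side of \eqref{eq:tail}.

For the reverse inequality, let $X$ equal $E$ with probability $\beta$ and $-\lambda E$ with probability $\alpha$, where $\lambda>0$. Then (A2) holds with $v=0$ and $c=1$. Given $N=j\ge k$, the probability that $T_k<c$ is exactly $\pi_j$. On the event $N<k$, we have $T_k\to-\infty$ as $\lambda\to\infty$. So \eqref{eq:pi} becomes an equality in the limit.
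\end{proof}

\subsection{Proofs of Proposition~\ref{prop:exp} and Corollary~\ref{cor:same}}
\label{sec:pf-exp}
\begin{proof}[Proof of \eqref{eq:lower}]
Let $k=n\gamma$, $t>0$ and $\zeta=te^{-t}$. We show that
\begin{equation}
\pi_j\le e^{tk}(1-\zeta)^j\qquad\text{for all }j\ge0.
\label{eq:pibound}
\end{equation}
For $j\le k$, the right side is at least $(e^t-t)^j\ge1$. For $j>k$, put $\lambda=j\zeta/(1-\zeta)$ and $\omega=\lambda/(k+\lambda)$. For $y\ge0$,
\begin{align*}
\prob{E_{(k+1)}<y}=\prob{\Bin(j,e^{-y})\le k}
&\overset{(a)}{\le}(1-\omega)^{-k}(1-\omega e^{-y})^j\\
&\overset{(b)}{\le}(1-\omega)^{-k}(1-\zeta)^j(\zeta e^y/\omega)^\lambda .
\end{align*}
Here (a) is Markov's inequality for $(1-\omega)^{\Bin(j,e^{-y})}$, and (b) bounds the concave function $\xi\mapsto\ln(1-e^\xi)$ by its tangent at $\ln\zeta$. The resulting bound on $\prob{E_{(k+1)}<y}$ is trivially true for $y<0$.

The average defining $\pi_j$ also equals $E_{(k+1)}+\Gamma_k/k$, with independent terms. Substitute $y=1-\Gamma_k/k$ and use $\expect{e^{-\lambda\Gamma_k/k}}=(1-\omega)^k$. This gives $\pi_j\le(1-\zeta)^j(e\zeta/\omega)^\lambda$. Finally,
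\[
\ln(e\zeta/\omega)=1+\ln(t/\omega)-t\le t/\omega-t=tk/\lambda,
\]
which proves \eqref{eq:pibound}. Since $\expect{(1-\zeta)^N}=(1-\beta\zeta)^n$, the first inequality in \eqref{eq:lower} follows from \eqref{eq:pi}. For the second, use $\ln(1-\beta\zeta)\le-\beta(t-t^2)$ and take $t=(\beta-\gamma)/(2\beta)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $Y$ have the law of $(X-v)/m$ given $X>v$. It has mean one and a log-concave density $g$ on $(0,\infty)$, so $\{y:g(y)>e^{-y}\}$ is an interval. Lemma~\ref{lem:cut} gives the familiar comparison $\expect{\phi(Y)}\le\expect{\phi(E)}$ for Lipschitz convex $\phi$. By monotone convergence,
\begin{equation}
\expect{Y^2}\le2,\qquad\expect{e^{tY}}\le\frac1{1-t}\quad(0\le t<1).
\label{eq:Y}
\end{equation}
Taking $y=v$ in \eqref{eq:est} shows that $\hat c_{n,1-\gamma}>c$ implies $\sum_i(X_i-v)^+/m>n\gamma$. Each summand has moment generating function at most $\alpha+\beta/(1-t)=1+\beta t/(1-t)$, and Markov's inequality gives the first bound. For the second, use $1+u\le e^u$ and take $t=1-\sqrt{\beta/\gamma}$.
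\end{proof}

\begin{proof}[Proof that the exponents are attained]
For $\gamma<\beta$, take $X=E$, so that $c=1-\ln\beta$. By continuity, there is a $t\in(0,1)$ such that $u=\beta e^{-t}$ satisfies $\gamma=u(1-t)/(1-ut)$. Note that $\gamma<u$. With $k=n\gamma$, the event $T_k<c$ contains the intersection of the independent events
\[
\Gamma_{k-1}\le k(1-t)\qquad\text{and}\qquad E_{(k)}<-\ln u .
\]
The second has probability $\prob{\Bin(n,u)<k}$. By Cram\'er's theorem, their exponential rates are $-\gamma t-\gamma\ln(1-t)$ and
\[
\gamma\ln\frac\gamma u+(1-\gamma)\ln\frac{1-\gamma}{1-u}=\gamma\ln(1-t)-\ln(1-ut).
\]
These add up to $-\gamma t-\ln(1-\beta te^{-t})$, which matches \eqref{eq:lower}.

For $\gamma>\beta$, let $X$ equal $E$ with probability $\beta$ and $0$ otherwise. Then $c=1$ and $\expect{e^{tX}}=1+\beta t/(1-t)$. The event $\hat c_{n,1-\gamma}>c$ contains $\{N\le n\gamma,\ \sum_iX_i>n\gamma\}$. Tilt the law by $e^{tX}$ so that its mean becomes $\gamma'>\gamma$. The tilted probability of a nonzero sample is $\gamma'(1-t)$. This is less than $\gamma$ when $\gamma'$ is close to $\gamma$, because $t$ stays bounded away from zero. So the smaller event has tilted probability tending to one. The usual change of measure bounds its original probability below by $\big[e^{-t\gamma'}\expect{e^{tX}}\big]^ne^{o(n)}$. Letting $\gamma'\downarrow\gamma$ matches \eqref{eq:upper}.
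\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
We may assume that $n\Delta^2>2\ln2$, since the claim is otherwise trivial. As $\Delta<\beta\le1/4$, we have $n\Delta>5$. Let $k=\lceil n(\beta-\Delta)\rceil$. Then $\hat c_{n,\alpha+\Delta}\ge T_k$ and $\beta-k/n\ge4\Delta/5$, so \eqref{eq:lower} gives
\[
\prob{\hat c_{n,\alpha+\Delta}<c}\le\exp(-16n\Delta^2/25).
\]
For the other endpoint, apply \eqref{eq:upper} with $\gamma=\beta+\Delta$, and note that $(\sqrt\gamma-\sqrt\beta)^2\ge\Delta^2/(4\beta+2\Delta)\ge2\Delta^2/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shift}}
\label{sec:pf-shift}
\begin{proof}
Normalize $X$ as in \eqref{eq:compact}. Let $k=k^\pm$ and $Z_i=(X_i-v)^+$, and let $N$ again count the samples above $v$. We separate a linear term from a remainder, as in \cite{KPBJ}:
\[
0\le\sum_{i=1}^nZ_i-k(T_k-v)\le|N-k|\,|X_{(k)}-v| .
\]
Here $N-k=O_P(\sqrt n)$ and $U_{(k)}-\alpha=O_P(n^{-1/2})$. By \eqref{eq:compact}, $q'$ is uniformly bounded near $\alpha$, so the remainder is $O_P(1)$ uniformly in $X$. Hence, uniformly in $X$,
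\begin{equation}
\frac{k^\pm}{\sqrt n}\,(T_{k^\pm}-c)=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\beta m)\pm z\,m\sqrt{1-\alpha^2}+o_P(1).
\label{eq:linear}
\end{equation}
Since $k^\pm/n\to\beta$, this gives the limit of the width.

By \eqref{eq:compact} and compactness, $\expect{Z_1^3}$ is uniformly bounded and $\tau^2=\mathrm{Var}\,Z_1$ is bounded away from zero. By \eqref{eq:linear} and the Berry--Esseen theorem, both error probabilities equal
\[
1-\Phi\big(z\,m\sqrt{1-\alpha^2}/\tau\big)+o(1),
\]
uniformly in $X$. Finally, $\tau^2=m^2(\beta\,\expect{Y^2}-\beta^2)$, and $1\le\expect{Y^2}\le2$ by \eqref{eq:Y}. Therefore
\begin{equation}
\alpha\beta\,m^2\le\tau^2\le(1-\alpha^2)\,m^2,
\label{eq:tau}
\end{equation}
with equality on the right for the exponential law. The two limits follow.
\end{proof}

\begin{remark}
The exact results use the fact that $T_k$ gives equal weight to the $k$ largest samples. At a level that is not a multiple of $1/n$, one sample receives a smaller weight. The function $r$ then becomes a sum of two log-concave functions, and the argument for \eqref{eq:pattern} no longer applies. Rounding the empirical level, as in the proof of Corollary~\ref{cor:same}, still gives valid bounds, but we do not claim that they are exact. The target level $\alpha$ is unrestricted.
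\end{remark}

\section{Conclusions}
\label{sec:conclusions}

When the tail of a loss is log-concave, two empirical CVaRs at nearby levels enclose the true CVaR with a guarantee that involves no parameter of the distribution. For log-concave losses, the exact finite-sample worst cases are asymmetric Laplace on one side and truncated exponential on the other.

We have not found the extremal parameter $p$ in Proposition~\ref{prop:main} in closed form. Our two-sided finite-sample intervals add two one-sided errors, and their exact joint coverage remains to be determined. It would also be useful to know whether Proposition~\ref{prop:tail} holds for all tails with increasing failure rate, and whether generalized Pareto laws play a similar role for heavier tails.

\begin{thebibliography}{99}
\bibitem{AKJ} S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021.
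\bibitem{BS} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{BP} R. E. Barlow and F. Proschan. Tolerance and confidence limits for classes of distributions based on failure rate. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{BE} D. Bartl and S. Eckstein. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.
\bibitem{Bobkov} S. Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24, 1996.
\bibitem{Brown} D. B. Brown. Large deviations bounds for estimating conditional value-at-risk. \emph{Oper. Res. Lett.} 35, 2007.
\bibitem{DKW} L. D\"umbgen, P. Kolesnyk and R. A. Wilke. Bi-log-concave distribution functions. \emph{J. Statist. Plann. Inference} 184, 2017.
\bibitem{Eitan} Y. Eitan. The centered convex body whose marginals have the heaviest tails. arXiv:2110.14382.
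\bibitem{FG} M. Fradelizi and O. Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.} 31, 2004.
\bibitem{GZ} B. Grechuk and M. Zabarankin. Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.
\bibitem{Gr} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{KN} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1963.
\bibitem{KPBJ} R. K. Kolla, Prashanth L. A., S. P. Bhat and K. Jagannathan. Concentration bounds for empirical conditional value-at-risk: The unbounded case. arXiv:1808.01739.
\bibitem{Pin} I. Pinelis. Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289.
\bibitem{PB} Prashanth L. A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. \emph{J. Mach. Learn. Res.} 23, 2022.
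\bibitem{PJK} Prashanth L. A., K. Jagannathan and R. K. Kolla. Concentration bounds for CVaR estimation: The cases of light-tailed and heavy-tailed distributions. \emph{ICML}, 2020.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 2002.
\bibitem{TL} P. Thomas and E. Learned-Miller. Concentration inequalities for conditional value at risk. \emph{ICML}, 2019.
\bibitem{vZ} W. R. van Zwet. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.
\bibitem{WG} Y. Wang and F. Gao. Deviation inequalities for an estimator of the conditional value-at-risk. \emph{Oper. Res. Lett.} 38, 2010.
\end{thebibliography}

\end{document}
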